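\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\y}{\mathbf{y}}

\title{\textbf{The Maximum Likelihood Degree of the\\ MA(1) Process via Sign Changes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Am\'endola and Riffo that the likelihood equations of the first-order moving average model with $n>1$ observations have $8(n-1)$ complex solutions for generic data. After a classical reduction to one variable, the count rests on a single choice of data for which every root appears as a sign change on the real line. The proof shows that all solutions have multiplicity one, and it yields the non-invertible solutions and the implicit maximum likelihood degree along the way. The same idea proves a conjecture of Fevola, Mandelshtam and Sturmfels on real critical points.
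\end{abstract}

\section{Introduction}

Moving average processes are the standard models for time series whose correlations vanish beyond a fixed lag \cite{BD}. Even in order one, the Gaussian likelihood can have several local maxima \cite{CL,AT}, so it is useful to know how many critical points it has. Am\'endola and Pham \cite{AP} raised this question in the setting of algebraic statistics.

\begin{definition}
The \emph{MA(1) process} with parameters $a=(a_0,a_1)\in\RR^2$ is
\[
Y_t=a_0Z_t+a_1Z_{t-1},\qquad t\in\ZZ,
\]
where the $Z_t$ are independent standard Gaussians. It is \emph{non-invertible} if $a_1=\pm a_0$.
\end{definition}

The autocovariances at lags $0$ and $1$ are $\gamma_0=a_0^2+a_1^2$ and $\gamma_1=a_0a_1$, and those at larger lags vanish. Let $\Sigma$ be the covariance matrix of $(Y_1,\dots,Y_n)$. Up to constants, a sample $\y=(y_1,\dots,y_n)^\top$ has log-likelihood
\begin{equation}\label{eq:lik}
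\ell=-\log\det\Sigma-\y^\top\Sigma^{-1}\y .
\end{equation}
The gradient of $\ell$ is rational, and a \emph{critical point} is a complex zero of the gradient with $\det\Sigma\neq0$. For generic $\y$, the number of critical points in the coordinates $(a_0,a_1)$ is the \emph{parametric maximum likelihood (ML) degree}, and the number in the coordinates $(\gamma_0,\gamma_1)$ is the \emph{implicit ML degree}. Here \emph{generic} means outside the zero set of some nonzero polynomial on $\CC^n$. In particular, a generic property holds for almost every real sample.

The main theorem of Am\'endola and Riffo \cite[Theorem 2.1]{AR} settles \cite[Conjecture 5.7]{AP} by showing that the parametric ML degree is $8(n-1)$. They diagonalize $\Sigma$, combine the two likelihood equations into a trigonometric double sum, and clear denominators. They also note that the result could be derived from the computations of Anderson and Takemura \cite[Section 3]{AT}. A second route passes through two-dimensional linear covariance models, whose ML degree was found with B\'ezout's theorem and local intersection multiplicities in \cite{CMR,FMS}.

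In this note we also reduce to one variable, and we claim no novelty for that step. Diagonalizing, eliminating the scale and splitting off the non-invertible points go back at least to \cite{AT}. Similar reductions and degree bounds for variance component models appear in \cite{GDP,Grz}. To obtain an exact count from such a reduction, one must show that the resulting polynomial has the expected degree, has no repeated roots, and has no roots at which the likelihood is undefined. Our contribution is to settle all of this at once. The data enter only through a polynomial $Q$ that can be prescribed freely. When we place its roots to the right of the roots of the determinant, the intermediate value theorem locates every solution.

Section~\ref{sec:MA1} contains the proof (Lemma~\ref{lem:roots} and Theorem~\ref{thm:main}), followed by a description of the non-invertible solutions and a comparison with earlier arguments. Section~\ref{sec:real}, which is not needed for the theorem, applies the same idea to real critical points.

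\section{Model MA(1)}\label{sec:MA1}

Fix $n>1$. The covariance matrix of the model is
\[
\Sigma=(a_0^2+a_1^2)I+a_0a_1A,
\]
where $A_{ij}=1$ if $|i-j|=1$ and $A_{ij}=0$ otherwise. For $k=1,\dots,n$, the vector $(\sin\frac{jk\pi}{n+1})_{j=1}^n$ is an eigenvector of $A$ with eigenvalue $c_k=2\cos\frac{k\pi}{n+1}$. These eigenvalues are distinct and lie in $(-2,2)$. Let $z_1,\dots,z_n$ be the coordinates of $\y$ in the corresponding orthonormal basis, and define polynomials $P$ and $Q$ by
\begin{equation}\label{eq:PQ}
P(x)=\det(xI+A)=\prod_{k=1}^n(x+c_k),\qquad
\frac{Q(x)}{P(x)}=\y^\top(xI+A)^{-1}\y=\sum_{k=1}^n\frac{z_k^2}{x+c_k}.
\end{equation}

\subsection{Maximum Likelihood Degree}

The likelihood equations will reduce to the polynomial
\[
W=nPQ'-(n-1)P'Q .
\]

\begin{lemma}\label{lem:roots}
For generic $\y$, the polynomial $W$ has exactly $2n-3$ roots. They are simple, and none of them is a root of $(x^2-4)PQ$.
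\end{lemma}

\begin{proof}
Since $\deg P=n$ and $\deg Q\le n-1$, the terms of degree $2n-2$ in $W$ cancel, so $\deg W\le 2n-3$. The conclusion therefore amounts to the nonvanishing of two polynomials in $\y$: the coefficient of $x^{2n-3}$ in $W$, and the resultant of $W$ and $(x^2-4)PQW'$. Hence it suffices to verify the conclusion for one $\y\in\CC^n$.

The sum in \eqref{eq:PQ} is a partial fraction expansion with arbitrary complex numerators, so every polynomial of degree less than $n$ occurs as $Q$. Choose
\[
Q(x)=\prod_{j=3}^{n+1}(x-j).
\]
The $n$ roots of $P$ lie in $(-2,2)$ and the $n-1$ roots of $Q$ lie in $(2,\infty)$. At two consecutive roots of $P$, the values $W=-(n-1)P'Q$ have opposite signs, because $P'$ changes sign and $Q$ does not. Likewise, at two consecutive roots of $Q$, the values $W=nPQ'$ have opposite signs. Thus $W$ has a root in each of $(n-1)+(n-2)=2n-3$ disjoint open intervals on which $(x^2-4)PQ$ has no zero. By the degree bound, these roots are simple and there are no others.
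\end{proof}

\begin{theorem}[{\cite[Theorem 2.1]{AR}}]\label{thm:main}
The \emph{MA(1)} model with $n>1$ observations has parametric ML degree $8(n-1)$. For generic data, every critical point has multiplicity one.
\end{theorem}

\begin{proof}
Let $\y$ be generic, so that Lemma~\ref{lem:roots} applies and the nonzero quadratic forms $\y^\top A\y$ and $\y^\top(\pm2I+A)^{-1}\y$ do not vanish. In particular, $PQ\ne0$ at $x=\pm2$. At a point $(a_0,0)$ with $a_0\neq0$ we have $\partial\ell/\partial a_1=\y^\top A\y/a_0^3\neq0$, since $\operatorname{tr}A=0$. By symmetry, every critical point has $a_0a_1\ne0$.

Put $s=a_0a_1$ and $b=a_1/a_0$. The map $a\mapsto(s,b)$ from $(\CC^*)^2$ onto itself is two-to-one, with Jacobian $2b\neq0$. So we must find $4(n-1)$ critical points $(s,b)$. Writing $x=b+b^{-1}$, we have $\Sigma=s(xI+A)$ and
\begin{equation}\label{eq:sx}
\ell=-n\log s-\log P(x)-\frac{Q(x)}{sP(x)} .
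\end{equation}
The equation $\partial\ell/\partial s=0$ says that $s=Q/(nP)$, which requires $PQ\neq0$. At this value of $s$,
\begin{equation}\label{eq:score}
\frac{\partial\ell}{\partial x}=-\frac{P'}{P}-n\Big(\frac{Q'}{Q}-\frac{P'}{P}\Big)=-\frac{W}{PQ}.
\end{equation}
As $dx/db=1-b^{-2}$, the critical points $(s,b)$ correspond, with multiplicities, to the zeros of
\[
(1-b^{-2})\,W(b+b^{-1})
\]
at which $PQ\ne0$. The first factor has the simple zeros $b=\pm1$, where $x=\pm2$. By Lemma~\ref{lem:roots}, each root of $W$ is simple and different from $\pm2$, so it gives two further simple zeros $b$ and $b^{-1}$. At none of these zeros does $PQ$ vanish, and their number is $2+2(2n-3)=4(n-1)$.
\end{proof}

\begin{remark}
The parameters $a$ and $-a$ define the same distribution. Identifying them leaves $4(n-1)$ critical points, the number predicted in \cite[Conjecture 5.7]{AP}.
\end{remark}

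\subsection{Non-invertible Solutions}

The two factors in the proof separate the non-invertible critical points from those that are visible in the coordinates $(\gamma_0,\gamma_1)$. This recovers the descriptions in \cite[proof of Theorem 2.4, and Corollary 2.6]{AR}.

\begin{corollary}\label{cor:implicit}
For a generic real sample, exactly four critical points satisfy $a_1=\pm a_0$. They are real and are given, with matching signs, by
\[
a_1=\pm a_0,\qquad a_0^2=\frac1n\,\y^\top(2I\pm A)^{-1}\y .
\]
The other critical points map four-to-one onto the critical points in $(\gamma_0,\gamma_1)$, and the implicit ML degree is $2n-3$.
\end{corollary}

\begin{proof}
The formula is $s=Q/(nP)$ at $b=\pm1$, and $2I\pm A$ is positive definite. In the coordinates $(\gamma_0,\gamma_1)$ no critical point has $\gamma_1=0$, because there $\partial\ell/\partial\gamma_1=\y^\top A\y/\gamma_0^2\ne0$. Elsewhere $(s,x)=(\gamma_1,\gamma_0/\gamma_1)$ are coordinates. By \eqref{eq:sx}, \eqref{eq:score} and Lemma~\ref{lem:roots}, there is one critical point for each root of $W$. Each comes from two values of $b$, and hence from four values of $a$.
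\end{proof}

\begin{example}
For $n=2$ we have $P=x^2-1$ and $Q=(y_1^2+y_2^2)x-2y_1y_2$, so that $W=4y_1y_2x-2(y_1^2+y_2^2)$. The root of $W$ gives $\gamma_0=(y_1^2+y_2^2)/2$ and $\gamma_1=y_1y_2$. Its four preimages and the four non-invertible points make up the eight critical points.
\end{example}

\begin{remark}
In \cite{AR}, the count is read off from the degree of the polynomial obtained by clearing denominators in the double sum. The proof there states this degree, and it does not check that the roots are distinct or that they give $\det\Sigma\ne0$. Above, the one-line computation \eqref{eq:score} replaces the elimination, and the sign changes supply the degree together with both checks.

The implicit degree $2n-3$ was obtained for generic two-dimensional linear covariance models in \cite[Theorem 2.2]{CMR}, as the B\'ezout number $(2n-1)^2$ minus contributions $(2n-2)^2$ from the origin and $2n$ from infinity. The extension in \cite[Corollary 4.4]{FMS} covers the span of $I$ and $A$; see \cite{EFSS} for diagonal models of any dimension. To deduce Theorem~\ref{thm:main} from these results, one must still analyze the lines $\gamma_0=\pm2\gamma_1$. None of these results is used here. We note that \cite{CMR} also tests open conditions on special data, and that the expression $W$ occurs in the proof of their Lemma~5.6. Counting critical points by finding one in each of several real regions is familiar from hyperplane arrangements \cite{Var}.
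\end{remark}

\section{Real Solutions}\label{sec:real}

The data chosen in Lemma~\ref{lem:roots} make every root of $W$ real, and this is not special to MA(1). In this section, let $c_1,\dots,c_r$ be any $r\ge2$ distinct real numbers, and let $m_1,\dots,m_r$ be positive integers with sum $n$. Consider
\begin{equation}\label{eq:pencil}
\ell_w(\gamma_0,\gamma_1)=-\sum_{k=1}^r\Big(m_k\log(\gamma_0+c_k\gamma_1)+\frac{w_k}{\gamma_0+c_k\gamma_1}\Big).
\end{equation}
This is the reciprocal log-likelihood of \cite[Section 4]{FMS}, with the terms for equal eigenvalues collected. Fevola, Mandelshtam and Sturmfels conjectured the following statement \cite[Conjecture 4.5]{FMS} and verified it in examples with $n\le7$. We are not aware of an earlier proof. As in their formulation, the entries of $w$ may be negative.

\begin{proposition}
There is a vector $w\in\RR^r$ for which $\ell_w$ has $2r-3$ distinct real critical points.
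\end{proposition}

\begin{proof}
Choose real numbers $q_1<\dots<q_{r-1}$ larger than every $-c_k$. Put $P=\prod_k(x+c_k)$ and $Q=\prod_j(x-q_j)$, and define $w\in\RR^r$ by $Q/P=\sum_kw_k/(x+c_k)$. Substitute $(\gamma_0,\gamma_1)=(sx,s)$ in \eqref{eq:pencil}. As before, $\partial\ell_w/\partial s$ vanishes at $s=Q/(nP)$, and at this value of $s$,
\[
\frac{\partial\ell_w}{\partial x}=\sum_{k=1}^r\frac{n-m_k}{x+c_k}-\sum_{j=1}^{r-1}\frac{n}{x-q_j}.
\]
From left to right, this function has $r$ poles with positive residue and then $r-1$ poles with negative residue. It changes sign between any two consecutive poles whose residues have the same sign. This gives $(r-1)+(r-2)$ distinct real zeros, and at each of them $s$ is real and nonzero.
\end{proof}

\end{document}
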